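\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newenvironment{pf}[1][Proof]{\noindent{\bf #1.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1:}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{From Approximate Subspace-Sparse Recovery to Exact Clustering: A $\sqrt{\log N}$ Computational Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
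\maketitle

\begin{abstract}
When data near a union of subspaces are noisy, sparse representations may place some weight on the wrong subspaces, and may fail to connect the points of the right one. In this paper, we determine how much noise an efficient algorithm can tolerate if it must nevertheless recover the clusters exactly. The subspaces and the $N$ points are deterministic, subject to an incoherence bound, and an adversary moves every point by up to $\eps$. The governing quantity is the cohesion $\omega$ of a cluster, the noise level at which a proper subset of it can pass for a cluster. Exhaustive search succeeds for $\eps<\omega/2$. We give a polynomial-time algorithm that succeeds for $\eps\le\omega/(60\sqrt{\log N})$. When the cohesion is comparable to the gap $r-\mu$ between inradius and incoherence, this gives exact clustering and exact subspace-sparse recovery at noise of order $(r-\mu)/\sqrt{\log N}$. The guarantee for the Lasso stops at order $r(r-\mu)$ and only excludes false connections. Our main tool is a boosting theorem, which uses short random walks to remove completely a leak of $O(1/\log N)$ to the wrong subspaces. Finally, we show that the logarithmic loss is unavoidable, even for two subspaces. A constant loss would imply $\mathsf{NP}=\mathsf{RP}$, and a loss of $o(\sqrt{\log N/\log\log N})$ would give randomized subexponential algorithms for satisfiability.
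\end{abstract}

\begin{IEEEkeywords}
Subspace clustering, approximate subspace-sparse recovery, adversarial noise, semidefinite programming, entropy of random walks, computational hardness.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} high-dimensional datasets consist of several classes, each of which is concentrated near a subspace of small dimension. Images of faces under varying illumination and trajectories of moving objects are standard examples \cite{Wright,SSC}. Recovering the classes from unlabeled points is the subspace clustering problem.

Sparse representation is the best known approach to this problem. A point $y$ is expressed through the columns of the data matrix $Y$ by solving
\begin{equation}\label{eq:l1}
\min\norm{c}_1\quad\text{s.t.}\quad\norm{y-Yc}\le\gamma\eps,
\end{equation}
where $\eps$ is the noise level, $\gamma$ is a parameter and $\norm{\cdot}$ is the Euclidean norm. For clean data, the solution uses only points from the subspace of $y$ as soon as the incoherence $\mu$ between subspaces is below the inradius $r$ of the data within a subspace \cite{SSC,SC,RVY}.

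Elhamifar, Soltanolkotabi and Sastry \cite{ESS} carried this deterministic theory over to noisy dictionaries. For Gaussian noise of norm at most $\eps$, under the condition $\mu+\eps<r$ and a further bound on $\eps$, they showed that the solution of \eqref{eq:l1} is \emph{approximately subspace-sparse}. The correct points reconstruct $y$ up to $O(\eps)$, and the weight on the other subspaces, which we call the \emph{leak}, is $O(\eps)$. Two obstacles separate such a statement from clustering, which is its purpose. A single false connection can join two classes. Also, even without false connections, the representations can break one class into several components \cite{NH}.

Existing results address these obstacles at lower noise levels or under stronger assumptions. For deterministic data and bounded noise, Wang and Xu \cite{WX} showed that the Lasso makes no false connections up to noise of order $r(r-\mu)$, for their versions of the two parameters. With the typical value $r\approx d^{-1/2}$ in dimension $d$, this is of order $1/d$. Charles, Jalali and Willett \cite{CJW} reach order $r-\mu$, but their incoherence is computed from the noisy dual solutions, so their hypothesis depends on the noise itself. Neither result guarantees the clusters. Wang, Wang and Singh \cite{WWS} do recover the clusters, provided that every $d$ points of a subspace are well conditioned, and their tolerance depends on the worst such set. The algebraic method of \cite{Chandra} has a tolerance governed by condition numbers of lifted data. Other guarantees use randomly distributed points \cite{RSC,HB,BK}.

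\medskip\noindent\textbf{Paper Contributions.}
We study exact clustering for deterministic subspaces and data, with the incoherence of \cite{ESS} and arbitrary noise of norm at most $\eps$. Some condition must prevent a cluster from being itself a union of smaller clusters. We measure this by the \emph{cohesion} $\omega$, and exhaustive search finds the clusters when $\eps<\omega/2$. We prove three results.

First, approximate recovery can be boosted to exact recovery. Suppose that for every incomplete part of a cluster we can find weights on the remaining points with leak at most a small constant over $\log N$. Then we can find the clusters with no errors. No spectral gap or lower bound on cluster sizes is needed.

Second, a semidefinite program supplies such weights with leak at most $9(\eps/\omega)^2$. Exact clustering is therefore possible in polynomial time for $\eps\le\omega/(60\sqrt{\log N})$. To our knowledge, no efficient method was known to come within a polylogarithmic factor of exhaustive search in this model.

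Third, no efficient algorithm can do substantially better, under standard complexity assumptions. The price of polynomial running time is a factor $\sqrt{\log N}$ in the noise level, up to a factor $\sqrt{\log\log N}$.

Several ingredients come from other areas. The entropy estimate behind the boosting theorem is that of Kaimanovich and Vershik \cite{KV}, in the quantitative form of \cite{BDKY}. Merging groups with similar random-walk distributions is a known heuristic for graphs \cite{PL}. Our convex program is a lift-and-project relaxation \cite{LS}. The reduction represents an assignment by the values of Boolean functions, as in the long code \cite{BGS}, and is inspired by hardness proofs for promise constraint satisfaction \cite{AGH,BaK}. Solving exactly the instances whose answer is robustly unique is the viewpoint of Bilu and Linial \cite{BL}; see also \cite{MMV}.

\medskip\noindent\textbf{Paper Organization.}
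Section~\ref{sec:problem} defines the model and states the main results. Section~\ref{sec:theory} develops the algorithm and the lower bound, and Section~\ref{sec:conclusion} concludes. The appendices prove three lemmas.

\section{Problem Formulation and Main Results}\label{sec:problem}
Let $\cS_1,\dots,\cS_L$ be subspaces of $\R^n$ with orthogonal projectors $P_1,\dots,P_L$. The set $[N]=\{1,\dots,N\}$, where $N\ge2$, is partitioned into nonempty \emph{clusters} $\cC_1,\dots,\cC_L$. For $j\in\cC_i$, the clean point $x_j$ is a unit vector in $\cS_i$. We observe the matrix $Y$ with columns
\begin{equation}
y_j=x_j+z_j,\qquad\norm{z_j}\le\eps,
\end{equation}
where $0<\eps\le1$ and the $z_j$ are otherwise arbitrary. We write $Y_i$ for the columns in $\cC_i$. For a vector $c$ indexed by data points, $c_i$ and $c_{-i}$ are its parts inside and outside $\cC_i$. The set $\cS_i^\eps$ consists of the vectors within distance $\eps$ of a unit vector of $\cS_i$. For $A\subseteq[N]$, let $\cP(A)=\operatorname{conv}\{\pm x_j:j\in A\}$. For a matrix $Q\succeq0$, let $\norm{v}_Q=(v^\top Qv)^{1/2}$. Logarithms are natural.

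\begin{definition}[inradius and incoherence \cite{ESS}]
The inradius and the incoherence of the $i$-th cluster are
\[
r_i=\min_{v\in\cS_i,\,\norm{v}=1}\ \max_{j\in\cC_i}|\ip{v}{x_j}|,\qquad
\mu_i=\max_{j\notin\cC_i}\norm{P_ix_j}.
\]
\end{definition}
Equivalently, $r_i$ is the radius of the largest ball of $\cS_i$ inside $\cP(\cC_i)$. Throughout, $\mu\in[0,1)$ is an upper bound on all the $\mu_i$. An algorithm receives $Y$, $\mu$ and $\eps$ as rational numbers. It is not told $L$, the dimensions or the cluster sizes.

Inradius and incoherence do not determine the clusters. Points spread over two orthogonal planes can be read as two clusters or as one cluster of dimension four, with a large inradius in both cases. The next definition measures the distance to this kind of ambiguity.

\begin{definition}[cohesion]\label{def:cohesion}
A nonempty proper subset $A$ of $\cC_i$ is \emph{$\alpha$-detachable} if there is a symmetric matrix $0\preceq Q\preceq I$ such that
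\begin{equation}\label{eq:detach}
\begin{aligned}
\norm{x_j}_{I-Q}&\le\alpha&&\text{for }j\in A,\\
\norm{x_j}_{Q}&\le\mu+\alpha&&\text{for }j\in\cC_i\setminus A.
\end{aligned}
\end{equation}
The \emph{cohesion} $\omega_i$ is the least $\alpha\ge0$ for which $\cC_i$ has an $\alpha$-detachable subset. It is infinite if $|\cC_i|=1$.
\end{definition}

If $Q$ projects onto a subspace $V$, then \eqref{eq:detach} says that, up to an error $\alpha$, the points of $A$ lie in $V$ and the others have incoherence $\mu$ with $V$. Every $0\preceq Q\preceq I$ is the upper left block of an orthogonal projector on $\R^{2n}$. So a general $Q$ has the same meaning, with $V$ in a larger ambient space.

\begin{remark}[exhaustive search]\label{rem:search}
Call $J\subseteq[N]$ \emph{admissible} if some $0\preceq Q\preceq I$ satisfies $\norm{y_j}_{I-Q}\le\eps$ on $J$ and $\norm{y_j}_Q\le\mu+\eps$ off $J$. Each cluster is admissible, with $Q=P_i$. If an admissible set splits $\cC_i$, its intersection with $\cC_i$ is $2\eps$-detachable. Hence, when $\omega_i>2\eps$, the cluster $\cC_i$ is the smallest admissible set containing any given one of its points, and exhaustive search finds it. Conversely, if $\omega_i\le\eps$, then replacing $Q$ by $P_iQP_i$ in \eqref{eq:detach} shows that a proper subset of $\cC_i$ is admissible even for the clean data.
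\end{remark}

Our first result comes within a factor $O(\sqrt{\log N})$ of this limit in polynomial time.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given $(Y,\mu,\eps)$, returns a partition of $[N]$ with the following properties.
\begin{enumerate}
\item Every part is contained in a cluster.
\item Every cluster $\cC_i$ that satisfies
\begin{equation}\label{eq:main}
\omega_i\ge60\,\eps\sqrt{\log N}
\end{equation}
is one of the parts.
\item Suppose that $\cC_i$ satisfies \eqref{eq:main} and $r_i>\mu+6\eps$. Given $y\in\cS_i^\eps$ and $\gamma\ge1+1/r_i$, restrict \eqref{eq:l1} to the part containing a maximizer of $|\ip{y}{y_j}|$. Then every solution obeys
\[
c_{-i}=0,\quad\norm{y-Y_ic_i}\le\gamma\eps,\quad\norm{c_i}_1\le1/r_i.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[cohesion and inradius]\label{rem:radius}
Suppose that for every split of $\cC_i$ into nonempty sets $A$ and $B$, the hulls $\cP(A)$ and $\cP(B)$ share a vector of norm $r$. This is a quantitative way of saying that the cluster is not a direct sum. By Lemma~\ref{lem:basic} below, $\omega_i\ge(r-\mu)/2$. Thus \eqref{eq:main} follows from
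\begin{equation}
\mu+120\,\eps\sqrt{\log N}\le r,
\end{equation}
which has the form of the condition $\mu+\eps<r$ of \cite{ESS}.

In the other direction, let $A$ be $\alpha$-detachable with $\sqrt2(\mu+\alpha)<r_i$. Let $V\subseteq\cS_i$ be spanned by the eigenvectors of $P_iQP_i$ with eigenvalue at least $1/2$. The points of $A$ are within $\sqrt2\alpha$ of $V$, and all other points have projection at most $\sqrt2(\mu+\alpha)$ on $V$. Each unit vector of $V$ has correlation at least $r_i$ with a point of $\cC_i$, and that point must lie in $A$. So low cohesion produces a smaller cluster whose inradius is again at least $r_i$.
\end{remark}

\begin{example}
Let $d\ge4$, $r=d^{-1/2}$, and let $e_1,\dots,e_d$ be orthonormal. Take the $d-1$ pairs of points
\[
\sqrt{1-r^2}\,e_k\pm re_d,\qquad 1\le k<d,
\]
and form several mutually orthogonal copies of this cluster, so that $\mu=0$. The inradius is $r$. A split of a cluster either separates a pair, whose inner product is at least $1/2$, or leaves $re_d$ in both hulls. By Lemma~\ref{lem:basic}, the cohesion is at least $r/2$, and Theorem~\ref{thm:main} tolerates noise of order $1/\sqrt{d\log N}$. On the other hand, points of different pairs in a cluster have inner products $\pm1/d$. Noise of size $2/d$ creates a larger inner product between two clusters, after which no thresholding of inner products has the right connected components.
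\end{example}

Our second result shows that the gap between Remark~\ref{rem:search} and Theorem~\ref{thm:main} is inherent.

\begin{theorem}\label{thm:hard}
Let $\Gamma$ be a positive function of $N$. Suppose that a randomized polynomial-time algorithm returns the true partition, with probability at least $1/2$, on every instance with $L=2$,
\[
r_i>\mu+6\eps\quad\text{and}\quad\omega_i\ge\Gamma(N)\,\eps\qquad(i=1,2).
\]
\begin{enumerate}
\item If $\Gamma$ is bounded, then $\mathsf{NP}=\mathsf{RP}$.
\item If $\Gamma(N)=o(\sqrt{\log N/\log\log N})$, then for every $\eta>0$ the satisfiability of formulas of length $\ell$ can be decided in randomized time $2^{O(\ell^\eta)}$.
\end{enumerate}
\end{theorem}

\section{Exact Recovery Theory}\label{sec:theory}
In this section, we prove Theorems~\ref{thm:main} and~\ref{thm:hard}. We write $\TV$ for total variation distance.

\subsection{Preliminary Lemmas}
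We use three lemmas, which are proved in the appendices. The first records two consequences of detachability.

\begin{lemma}\label{lem:basic}
Let $A\subset\cC_i$ be $\alpha$-detachable through $Q$, and let $B=\cC_i\setminus A$. For all $v\in\R^n$ and $b\in B$,
\begin{equation}\label{eq:basic}
|\ip{v}{x_b}|\le\norm{v}_{I-Q}+(\mu+\alpha)\norm{v}.
\end{equation}
In particular, $|\ip{x_a}{x_b}|\le\mu+2\alpha$ for $a\in A$. Moreover, every $v\in\cP(A)\cap\cP(B)$ has $\norm{v}\le\mu+2\alpha$.
\end{lemma}

The second says that a lazy Markov chain cannot keep all of its starting states distinguishable for much more than logarithmic time. The chain need not be reversible or irreducible.

\begin{lemma}\label{lem:entropy}
Let $K$ be a transition matrix on $q\ge2$ states with $1/2\le K(a,a)\le3/4$ for all $a$. For every integer $t\ge1$, there are states $a\ne b$ with
\begin{equation}
\TV\big(K^t(a,\cdot),K^t(b,\cdot)\big)\le\sqrt{3\log q/t}.
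\end{equation}
\end{lemma}

The third is the combinatorial core of the lower bound. On a finite set $\cV$ of nodes, a \emph{star} $(g;g_1,\dots,g_D)$ consists of $D+1$ distinct nodes, a center $g$ and $D$ tips. A \emph{triple} $(g_1,g_2;g_3)$ consists of three nodes, which may coincide. Given families of stars and triples, a set $T\subseteq\cV$ is \emph{closed} if it obeys two rules:
\begin{itemize}
\item if $T$ contains the center of a star, it contains a tip;
\item if $T$ contains $g_1$ and $g_2$ of a triple, it contains $g_3$.
\end{itemize}

\begin{lemma}\label{lem:system}
Let $\varphi$ be a 3-CNF formula in $m$ variables, and let $3\le D\le m$. In time polynomial in $m^D$ and the length of $\varphi$, one can construct a set $\cV$ with $|\cV|\ge2^D$ and families of stars and triples, with $m^{O(D)}$ nodes, stars and triples in total. If $\varphi$ has exactly one satisfying assignment $\sigma^*$, then $\cV$ splits into two nonempty \emph{sides} such that:
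\begin{enumerate}
\item at most one tip of each star is opposite to its center;
\item if $g_1$ and $g_2$ of a triple are on one side, so is $g_3$;
\item no nonempty proper subset of a side is closed;
\item $\sigma^*$ can be read from the partition into sides.
\end{enumerate}
\end{lemma}

\subsection{Main Results}
The analysis has three parts. Theorem~\ref{thm:leak} constructs weights with a small leak, and Theorem~\ref{thm:boost} turns such weights into exact clusters. Theorem~\ref{thm:instances} then builds the hard instances.

For a nonempty proper subset $A$ of $[N]$, consider symmetric matrices $M$ and $(M_b)_{b\notin A}$, and numbers $h_b\in[0,1]$ for $b\notin A$. We impose, for all $a\in A$ and $b\notin A$,
\begin{equation}\label{eq:sdp}
\begin{gathered}
0\preceq M_b\preceq M\preceq I,\qquad M_b\preceq h_bI,\\
y_a^\top My_a\le\eps^2,\qquad y_b^\top(M-M_b)y_b\le\eps^2,\\
y_b^\top(h_bI-M_b)y_b\le h_b(\mu+\eps)^2.
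\end{gathered}
\end{equation}
Here $M$ stands for the projector onto the orthogonal complement of the subspace of $A$, the number $h_b$ indicates that $b$ belongs to another subspace, and $M_b$ stands for $h_bM$. Let $\cH(A)$ be the set of vectors $h$ that occur in solutions of \eqref{eq:sdp}. It is compact and convex, and it contains $0$. For a probability vector $p$ on $[N]\setminus A$, define
\begin{equation}\label{eq:lambda}
\psi_A(p)=\max_{h\in\cH(A)}\ip{p}{h},\qquad\lambda(A)=\min_p\psi_A(p).
\end{equation}
These quantities depend only on $A$ and the input.

\begin{theorem}[Certified Leak]\label{thm:leak}
Let $A\subseteq\cC_i$ be nonempty, with $A\ne[N]$. Every probability vector $p$ on $[N]\setminus A$ satisfies $\norm{p_{-i}}_1\le\psi_A(p)$. Moreover, if $A\ne\cC_i$ and $\omega_i>0$, then
\begin{equation}\label{eq:leak}
\lambda(A)\le9\eps^2/\omega_i^2.
\end{equation}
\end{theorem}

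\begin{pf}
Write $\lambda=\lambda(A)\in[0,1]$. We take two steps.
\step{Step 1} The indicator of $[N]\setminus\cC_i$ belongs to $\cH(A)$. This gives the first claim.
\step{Step 2} If $A\ne\cC_i$ and $\lambda>0$, then $A$ is $3\eps/\sqrt\lambda$-detachable. This gives \eqref{eq:leak}.

\step{Proof of step 1}
Let $h$ be this indicator, $M=I-P_i$ and $M_b=h_bM$. The constraints \eqref{eq:sdp} follow from $\norm{(I-P_i)y_j}\le\eps$ for $j\in\cC_i$ and $\norm{P_iy_j}\le\mu+\eps$ for $j\notin\cC_i$.

\step{Proof of step 2}
By the minimax theorem,
\[
\lambda=\max_{h\in\cH(A)}\min_{b\notin A}h_b.
\]
Fix a solution of \eqref{eq:sdp} with all $h_b\ge\lambda$. Define
\[
W=(I-M/\lambda)_+,\qquad Q=W^2,
\]
where the positive part is applied to the eigenvalues. Then $0\preceq Q\preceq I$. Since $1-(1-s)_+^2\le2s$ for $s\ge0$, we have $I-Q\preceq2M/\lambda$. Hence
\begin{equation}\label{eq:pass}
\norm{y_a}_{I-Q}\le\eps\sqrt{2/\lambda}\qquad(a\in A).
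\end{equation}

Now fix $b\notin A$. Put $R=h_bI-M_b$ and $G=M-M_b$, and let $\Pi$ be the spectral projector of $M$ for the interval $[0,\lambda]$. From $0\preceq R\preceq h_bI$, we get
\[
\norm{Ry_b}^2\le h_b\,y_b^\top Ry_b\le h_b^2(\mu+\eps)^2.
\]
From $0\preceq G\preceq M$, we get $\Pi G\Pi\preceq\lambda I$, so that
\[
\norm{\Pi Gy_b}\le\norm{\Pi G^{1/2}}_{\rm op}\,\norm{G^{1/2}y_b}\le\sqrt\lambda\,\eps.
\]
Since $h_bI-M=R-G$ and $h_b\ge\lambda$, these bounds give
\[
\norm{\Pi(I-M/h_b)y_b}\le\mu+\eps+\eps/\sqrt\lambda.
\]
Both $W$ and $\Pi(I-M/h_b)$ are functions of $M$, and they vanish on eigenvalues above $\lambda$. For $s\in[0,\lambda]$, we have $0\le1-s/\lambda\le1-s/h_b$. Therefore
\begin{equation}\label{eq:block}
\norm{y_b}_Q=\norm{Wy_b}\le\mu+\eps+\eps/\sqrt\lambda.
\end{equation}
Replacing $y_j$ by $x_j$ adds at most $\eps$ to \eqref{eq:pass} and \eqref{eq:block}. As $\lambda\le1$, we obtain \eqref{eq:detach} with $\alpha=3\eps/\sqrt\lambda$.
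\end{pf}

A small leak does not by itself identify any new member of the cluster of $A$. If $p$ is spread over many points, any one of them could be wrong. The next theorem finds safe merges by using the weights of all the current parts together. It involves no geometry, so it applies to any method with a leak guarantee of the following form.

\begin{definition}[leak oracle]
A \emph{$\delta$-oracle} receives a nonempty subset $A$ of some cluster $\cC_i$, without being told $i$. It either abstains or returns a probability vector $p$ on $[N]\setminus A$ with $\norm{p_{-i}}_1\le\delta$. It is \emph{complete} on $\cC_i$ if it never abstains on a proper subset of $\cC_i$.
\end{definition}

From now on, we set
\begin{equation}\label{eq:param}
t=\lceil48\log N\rceil,\qquad\delta=1/(4t).
\end{equation}
The \emph{merging algorithm} starts from the partition of $[N]$ into singletons and repeats the following.
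\begin{enumerate}
\item Define a transition matrix $K$ on the current parts. If the oracle abstains on $A$, the walk stays at $A$. If it returns $p$, the walk stays with probability $1/2$, and otherwise moves to the part containing a point drawn from $p$.
\item If there are parts $A\ne B$ with
\begin{equation}\label{eq:test}
\TV\big(K^t(A,\cdot),K^t(B,\cdot)\big)\le1/2,
\end{equation}
merge one such pair. Otherwise, return the partition.
\end{enumerate}
There are at most $N-1$ merges. One oracle call for each part ever created suffices, which makes fewer than $2N$ calls.

\begin{theorem}[From Approximate to Exact Recovery]\label{thm:boost}
Run the merging algorithm with a $\delta$-oracle. Every returned part is contained in a cluster, and every cluster on which the oracle is complete is a returned part.
\end{theorem}

\begin{pf}
We prove two statements.
\step{Step 1} Parts from different clusters are never merged.
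\step{Step 2} If the oracle is complete on $\cC_i$ and $\cC_i$ consists of at least two parts, then two of them satisfy \eqref{eq:test}.

\step{Proof of step 1}
Assume inductively that every current part lies in a cluster. In one step, the walk leaves its cluster with probability at most $\delta/2$. It therefore stays in its initial cluster for $t$ steps with probability at least $1-t\delta/2=7/8$. For parts in different clusters, the distance in \eqref{eq:test} is thus at least $3/4$.

\step{Proof of step 2}
Define a transition matrix $\tilde K$ on the parts inside $\cC_i$ by following $K$, except that any move out of $\cC_i$ is replaced by staying put. The oracle answers on all these parts, and its answer on $A$ has no mass in $A$. Hence
\[
1/2\le\tilde K(A,A)\le(1+\delta)/2\le3/4.
\]
By Lemma~\ref{lem:entropy} and \eqref{eq:param}, there are parts $A\ne B$ inside $\cC_i$ with
\[
\TV\big(\tilde K^t(A,\cdot),\tilde K^t(B,\cdot)\big)\le1/4.
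\]
Walks under $K$ and $\tilde K$ from the same part can be coupled until the first leaves $\cC_i$. Their laws at time $t$ are therefore within $1/8$ of each other. The triangle inequality gives \eqref{eq:test}.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
We first implement the oracle. The solution set of \eqref{eq:sdp} is bounded and is defined by linear matrix inequalities. With $s=\eps^2/8$, the point $M=sI$, $M_b=sI/2$, $h_b=s/2+s^2$ satisfies each inequality with slack at least $\eps^6/64$, because $\norm{y_j}\le2$. So the set contains a known ball of radius $\Omega(\eps^6)$. The ellipsoid method \cite{GLS} therefore evaluates the convex function $\psi_A$, and minimizes it over the simplex, to any inverse polynomial accuracy in polynomial time. In this way, we find a rational probability vector $p$ and a number $\hat\psi$ with
\[
\psi_A(p)\le\hat\psi\le\lambda(A)+\delta/2.
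\]
The oracle returns $p$ if $\hat\psi\le\delta$. It abstains otherwise, and also when $A=[N]$.

By Theorem~\ref{thm:leak}, this is a $\delta$-oracle. If $\cC_i$ satisfies \eqref{eq:main}, then every nonempty proper subset $A$ of $\cC_i$ has
\[
\lambda(A)\le\frac{1}{400\log N}\le\frac\delta2,
\]
since $t\le50\log N$. So the oracle is complete on $\cC_i$, and Theorem~\ref{thm:boost} gives the first two claims.

For the third, let $x\in\cS_i$ be a unit vector with $\norm{y-x}\le\eps$. Then $|\ip{y}{y_j}-\ip{x}{x_j}|\le3\eps$ for all $j$. Thus $|\ip{y}{y_j}|$ is at least $r_i-3\eps$ for some $j\in\cC_i$, and at most $\mu+3\eps$ for all $j\notin\cC_i$. The selected part is therefore $\cC_i$, and $c_{-i}=0$. Since $r_ix\in\cP(\cC_i)$, the vector $x$ is a combination of the clean points of $\cC_i$ with $\ell_1$-norm at most $1/r_i$. On the noisy data, the same coefficients have residual at most $\eps+\eps/r_i\le\gamma\eps$. They are feasible, which proves the claim.
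\end{pf}

We now turn to the lower bound, and realize the system of Lemma~\ref{lem:system} by points near two subspaces. The noise hides the one wrong tip of each star, and the incoherence bound enforces the triples.

\begin{theorem}[Hard Instances]\label{thm:instances}
Let $\varphi$ be a 3-CNF formula in $m$ variables, and let $D$ be a perfect square with $36\le D\le m$. In time polynomial in $m^D$ and the length of $\varphi$, one can construct $(Y,\mu,\eps)$ with $2^D\le N\le m^{O(D)}$. If $\varphi$ has exactly one satisfying assignment, then this is an instance with two clusters that satisfy
\begin{equation}
r_i>\mu+6\eps,\qquad\omega_i\ge\frac{\sqrt D}{40}\,\eps,
\end{equation}
and the assignment can be read from the clusters.
\end{theorem}

\begin{pf}
Take the system of Lemma~\ref{lem:system}. Let $N$ be the number of nodes, plus the number of stars, plus three times the number of triples. Set
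\[
w=\frac{1}{12\lceil\sqrt N\rceil},\qquad\mu=\frac{3w}{4},\qquad\eps=\frac{2w}{\sqrt D}.
\]
Note that $w\sqrt D\le1/12$. The ambient space has an orthonormal basis with one vector $e_g$ for each node and three new vectors $f_0,f_1,f_2$ for each triple. For each triple, define also the unit vector
\[
f_3=wf_1+wf_2+\sqrt{1-2w^2}\,f_0.
\]
Every data point is \emph{owned} by a node, as follows.
\begin{itemize}
\item A node $g$ gives the point $e_g$, owned by $g$.
\item A star $(g;g_1,\dots,g_D)$ gives the point $e_g+wu$, owned by $g$, where $u=D^{-1/2}\sum_ke_{g_k}$.
\item A triple $(g_1,g_2;g_3)$ gives the points $(e_{g_k}+f_k)/\sqrt2$, owned by $g_k$, for $k=1,2,3$.
\end{itemize}
The columns of $Y$ are these points, rounded to rational vectors within distance $\eps/4$.

Suppose that $\varphi$ has a unique satisfying assignment. Each side defines a cluster, namely the points owned by its nodes. The clusters determine the sides, and hence the assignment. We verify the remaining claims in three steps.
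\step{Step 1} The noise is at most $\eps$ and the incoherence is at most $\mu$.
\step{Step 2} The inradii are at least $3w$, which exceeds $\mu+6\eps$ because $D\ge36$.
\step{Step 3} The cohesions are at least $w/20=\eps\sqrt D/40$.

\step{Proof of step 1}
For a star, obtain $u^*$ from $u$ by deleting the term, if any, whose tip is opposite to the center. Its clean point is $e_g+wu^*$ normalized to unit length. This is within $w/\sqrt D+w^2/2\le3\eps/4$ of $e_g+wu$. The other clean points are the points listed above, before rounding. So the noise is at most $\eps$.

Let $\cS_i$ be the span of the clean points of $\cC_i$. It has a basis $\mathcal B_i$ consisting of the $e_g$ with $g$ on the corresponding side and, for each triple, the $f_k$ with $g_k$ on that side, $1\le k\le3$. The clean node and star points are orthogonal to the opposite subspace. The same holds for a triple that lies on one side. For any other triple, property 2 of Lemma~\ref{lem:system} and symmetry let us assume that $g_1$ is opposite to both $g_2$ and $g_3$. The projections of $f_2$ and $f_3$ onto the line of $f_1$ have norms $0$ and $w$. The projection of $f_1$ onto the span of $f_2$ and $f_3$ has norm $w/\sqrt{1-w^2}$. Hence
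\[
\mu_i\le\frac{w}{\sqrt{2(1-w^2)}}\le\mu.
\]

\step{Proof of step 2}
The Gram matrix of $f_1,f_2,f_3$ has least eigenvalue $1-\sqrt2w\ge1/2$. So the Gram matrix of $\mathcal B_i$ is at least $I/2$, and every unit vector $v\in\cS_i$ satisfies
\[
\frac12\le\sum_{f\in\mathcal B_i}\ip{v}{f}^2\le N(1+\sqrt2)^2\max_{j\in\cC_i}\ip{v}{x_j}^2.
\]
Here we used that each $f_k$ is $\sqrt2$ times a triple point minus a node point. Thus $r_i\ge1/(4\sqrt N)\ge3w$.

\step{Proof of step 3}
Suppose that $A\subset\cC_i$ is $\alpha$-detachable through $Q$, with $\alpha\le w/20$. Every clean point has inner product at least $1/\sqrt2>\mu+2\alpha$ with the node point of its owner. By Lemma~\ref{lem:basic}, $A$ is therefore the set of points owned by some nonempty proper subset $T$ of a side. We show that $T$ is closed, which contradicts Lemma~\ref{lem:system}.

Suppose that a star has its center $g$ in $T$ and no tip in $T$. Both $e_g$ and the star point belong to $A$, so
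\[
\norm{u^*}_{I-Q}\le\frac{(1+\sqrt{1+w^2})\,\alpha}{w}\le\frac3{20}.
\]
The node points that appear in $u^*$ belong to $\cC_i\setminus A$, so
\[
\norm{u^*}_Q\le\sqrt D(\mu+\alpha)\le\frac1{12}.
\]
This is impossible, since the squares of these two quantities sum to $\norm{u^*}^2\ge1-1/D$.

Next, suppose that a triple has $g_1,g_2\in T$ and $g_3\notin T$. By property 2, the point $x=(e_{g_3}+f_3)/\sqrt2$ belongs to $\cC_i\setminus A$. For $k=1,2$, we have $\norm{f_k}_{I-Q}\le(1+\sqrt2)\alpha$. Applying \eqref{eq:basic} to the unit vector $v=(f_1+f_2)/\sqrt2$ gives
\[
w=\ip{v}{x}\le(2+\sqrt2)\alpha+\mu+\alpha<0.98\,w,
\]
which is again impossible. So $T$ is closed.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:hard}]
We use the theorem of Valiant and Vazirani \cite{VV}, followed by the standard parsimonious conversion to 3-CNF. It gives a randomized polynomial-time map with two properties. Unsatisfiable formulas remain unsatisfiable. A satisfiable formula of length $\ell$ becomes, with probability at least $1/\operatorname{poly}(\ell)$, a 3-CNF formula $\varphi$ with exactly one satisfying assignment. By adding variables fixed by unit clauses, we may assume that $\varphi$ has $m$ variables with $\ell\le m\le\operatorname{poly}(\ell)$.

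Apply Theorem~\ref{thm:instances} to $\varphi$, run the clustering algorithm within its time bound, and read off an assignment. Accept only if this assignment satisfies $\varphi$, and repeat the whole procedure polynomially many times. This decides satisfiability with one-sided error in time $m^{O(D)}$, provided that $\Gamma(N)\le\sqrt D/40$.

If $\Gamma$ is bounded, a constant $D$ suffices, and $\mathsf{NP}=\mathsf{RP}$. For the second claim, fix $\theta\in(0,1)$ and let $D$ be the least perfect square above $m^\theta$. From $2^D\le N\le m^{O(D)}$, we obtain $\log N/\log\log N=O(D/\theta)$ for large $m$. Hence $\Gamma(N)=o(\sqrt D)$, and the procedure is correct for large $m$. It takes time $2^{O(m^\theta\log m)}$, which is $2^{O(\ell^\eta)}$ when $\theta$ is small enough.
\end{pf}

\section{Conclusions}\label{sec:conclusion}
We considered exact clustering of deterministic data near incoherent subspaces under arbitrary bounded noise. We showed that a leak of order $1/\log N$, available for every incomplete part of a cluster, can be removed entirely, and that a semidefinite program achieves a leak quadratic in the ratio of noise to cohesion. The resulting algorithm comes within a factor $O(\sqrt{\log N})$ of the noise tolerated by exhaustive search. Unless satisfiability has randomized subexponential algorithms, this factor is optimal up to $\sqrt{\log\log N}$.

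Some questions remain. We do not know whether the factor $\sqrt{\log\log N}$ can be removed. The lower bound uses adversarial noise and does not apply to Gaussian noise. Finally, the programs \eqref{eq:sdp} are large, and it would be useful to know when cheaper programs such as \eqref{eq:l1} can serve as the oracle in Theorem~\ref{thm:boost}.

\appendices

\section{Proof of Lemma~\ref{lem:basic}}
Write $\ip{v}{x_b}=v^\top(I-Q)x_b+v^\top Qx_b$. The Cauchy--Schwarz inequality for the two forms gives
\[
|\ip{v}{x_b}|\le\norm{v}_{I-Q}\norm{x_b}_{I-Q}+\norm{v}_Q\norm{x_b}_Q.
\]
Both seminorms are at most the Euclidean norm, so \eqref{eq:basic} follows. If $v\in\cP(A)\cap\cP(B)$, convexity gives $\norm{v}_{I-Q}\le\alpha$ and $\norm{v}_Q\le\mu+\alpha$. Hence $\norm{v}\le\norm{v}_{I-Q}+\norm{v}_Q\le\mu+2\alpha$.

\section{Proof of Lemma~\ref{lem:entropy}}
We follow the entropy method of \cite{KV,BDKY}. Let $\xi_0,\xi_1,\dots$ be the chain started from any stationary distribution. Let $H_s=H(\xi_s\mid\xi_0)$ be the conditional entropy, so that $H_0=0$ and $H_s\le\log q$. By the Markov property and stationarity, the conditional mutual information satisfies
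\[
I(\xi_1;\xi_{s+1}\mid\xi_0)=H_{s+1}-H_s.
\]
By the data processing inequality, the left side is nonincreasing in $s$. Summing over $0\le s\le t$, we obtain $I(\xi_1;\xi_{t+1}\mid\xi_0)\le(\log q)/t$. This quantity is an average over $\xi_0$, so some state $a$ satisfies
\[
\sum_bK(a,b)\operatorname{KL}\big(K^t(b,\cdot)\,\big\|\,K^{t+1}(a,\cdot)\big)\le\frac{\log q}{t}.
\]
Let $\tau_b=\TV(K^t(b,\cdot),K^{t+1}(a,\cdot))$, and choose $b\ne a$ with the least $\tau_b$. Pinsker's inequality $\operatorname{KL}\ge2\TV^2$ and the bounds on $K(a,a)$ give $\tau_a^2+\tau_b^2/2\le(\log q)/t$. By Cauchy--Schwarz, $(\tau_a+\tau_b)^2\le3(\log q)/t$. The triangle inequality completes the proof.

\section{Proof of Lemma~\ref{lem:system}}
We consider decision trees on $\{0,1\}^m$ in which no path repeats a variable. The leaves of such a tree partition $\{0,1\}^m$ into nonempty subcubes. The \emph{size} of a Boolean function is the least number of leaves of a tree that computes it. We write $g\oplus B$ for the function $g$ with its values flipped on the set $B$.

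Let $\cV$ be the set of Boolean functions of size at most $2D$. We use the following stars and triples.
\begin{itemize}
\item \emph{Flip stars.} For every tree with at most $2D$ leaves, computing a function $g$, and every $D$ of its leaves $B_1,\dots,B_D$, take $(g;g\oplus B_1,\dots,g\oplus B_D)$.
\item \emph{Deletion stars.} For every $g\in\cV$ of size at least $D$, fix a smallest tree and $D$ of its leaves. Obtain $g_k$ by deleting the $k$-th of these leaves and replacing its parent by the sibling subtree. Take $(g;g_1,\dots,g_D)$. Each $g_k$ has smaller size than $g$ and differs from $g$ only on the deleted leaf.
\item \emph{Triples.} Take every $(g_1,g_2;g_3)\in\cV^3$ for which the set
\[
\{\sigma:g_1(\sigma)=g_2(\sigma)\ne g_3(\sigma)\}
\]
is empty or consists of assignments that all violate one and the same clause of $\varphi$.
\end{itemize}
In every star, the tips differ from the center on pairwise disjoint nonempty sets. In particular, the nodes of a star are distinct. There are $m^{O(D)}$ trees, and so $m^{O(D)}$ nodes, stars and triples. Equality of functions and the condition on triples can be checked by going through pairs and triples of leaves, which gives the stated running time. The labelings of one tree with $D$ leaves show that $|\cV|\ge2^D$.

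Now let $\sigma^*$ be the only satisfying assignment, and put $g$ on the side $g(\sigma^*)\in\{0,1\}$. Property 1 follows from disjointness, and property 2 holds because $\sigma^*$ violates no clause. For property 4, note that $\sigma^*_k=0$ exactly when the $k$-th coordinate function is on the side of the constant $0$.

For property 3, let $T$ be a nonempty closed subset of the side $s$. We take three steps.
\step{Step 1} $T$ contains a function of size less than $D$.
\step{Step 2} Let $g\in T$ be computed by a tree with fewer than $D$ leaves, and let $C$ be a leaf with $\sigma^*\notin C$. Then $g\oplus C\in T$.
\step{Step 3} $T$ is the whole side.

\step{Proof of step 1}
Take a member of $T$ of least size. If its size were at least $D$, its deletion star would put a smaller function in $T$.

\step{Proof of step 2}
Consider the empty set and the subcubes $B\subseteq C$ obtained by fixing at most $D+1$ further variables. For all of these, $g\oplus B\in\cV$. Call $B$ \emph{free} if $g\oplus B\in T$, and \emph{rigid} otherwise. The empty set is free. Within this family of sets, the triples give three rules.
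\begin{enumerate}
\item[(a)] A subset $B'$ of a free set $B$ is free, by the triple $(g,g\oplus B;g\oplus B')$.
\item[(b)] The union of disjoint free sets $B$ and $B'$ is free, by the triple $(g\oplus B,g\oplus B';g\oplus(B\cup B'))$.
\item[(c)] If all assignments in $B$ violate the same clause, then $B$ is free, by the triple $(g,g;g\oplus B)$.
\end{enumerate}

We claim that a rigid $B$ that fixes at most $D-2$ further variables can be split by some variable into two rigid halves. Suppose not. By (b), for each variable there is exactly one value such that the part of $B$ with that value is rigid. These values form an assignment $\sigma\in B$. Take any clause of $\varphi$, and restrict $B$ by fixing its variables, one at a time, to their values in $\sigma$. At each stage, the discarded set is free by (a), so the retained set is rigid by (b). By (c), the final subcube does not violate the clause, and so $\sigma$ satisfies the clause. Thus $\sigma$ satisfies $\varphi$. Uniqueness gives $\sigma^*=\sigma\in C$, a contradiction. This proves the claim.

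Now suppose that $C$ is rigid. Applying the claim $D-1$ times partitions $C$ into $D$ rigid subcubes. They are leaves of a tree that computes $g$ and has fewer than $2D$ leaves. The corresponding flip star has its center in $T$ and no tip in $T$, which is impossible. So $C$ is free.

\step{Proof of step 3}
By steps 1 and 2, we can start from a member of $T$ with fewer than $D$ leaves and relabel, one at a time, all leaves that do not contain $\sigma^*$. Hence $T$ contains the constant $s$. This constant is computed by every tree whose leaves are all labeled $s$. So step 2 also shows that $T$ contains every function on the side $s$ of size less than $D$.

For a function $g$ on the side $s$ of size at least $D$, we use induction on the size. Since $D\ge3$, its deletion star has two tips $g_1,g_2$ on the side $s$. They are smaller than $g$, so they belong to $T$. They differ from $g$ on disjoint sets, so $(g_1,g_2;g)$ is a triple. Therefore $g\in T$.

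\end{document}
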